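\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uM}{\underline{M}}
\newcommand{\uL}{\underline{\Lambda}}
\newcommand{\ub}{\underline{b}}

\title{Annuities, Healthcare, and Inequality with Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper adds a competitive annuity market to the model of Guasoni and Huang, in which healthcare slows the exponential growth of mortality. Individuals start out identical, with isoelastic utility, risk aversion below one, and no bequest motive. Insurers observe only age. An equilibrium exists, but under the same condition that yields Gompertz' law without annuities, no equilibrium is symmetric, and this condition is sharp. If healthcare can slow aging only to a positive minimum rate, and its efficacy does not saturate too slowly, every equilibrium has infinitely many classes. Individual mortality is then asymptotic to $Ze^{bt}$, with a common slope $b$ and an endogenous frailty $Z$, and the less frail become richer than the more frail by an unbounded factor. The cumulative hazard of the cohort grows at the minimum rate, whatever the preferences. If healthcare can reverse aging, with asymptotic elasticity below one, the cumulative hazard of the cohort is only of linear order.
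\end{abstract}

\section{Introduction}

People of the same age differ widely in mortality, and those who live longer tend to be richer \citep{Chetty}. Demographers describe such differences through an unobserved frailty that multiplies a common mortality curve \citep{VMS}, and insurers meet them as adverse selection \citep{FP}. Models usually take the differences as given at birth. This paper shows that a competitive annuity market can create them among people who are initially identical.

The starting point is the model of \citet{GH}. Mortality grows exponentially, as in the law of \citet{Gompertz}, and healthcare, paid as a fraction of wealth, reduces its growth rate. Optimal mortality is again exponential at old ages, with a lower slope. That model is motivated by the links between healthcare, wealth, and mortality, yet in its solution wealth has no bearing on mortality, and it has no market for longevity risk. Such a market matters: a person without a bequest motive wants to annuitize all her wealth \citep{Yaari}, and an annuity changes the reward for staying alive.

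One would expect the two theories to fit together. Everybody would choose the same healthcare, annuities would be priced on the resulting life table, and the table would again be exponential. This picture is wrong, however weak healthcare may be. An annuitant earns the mortality rate of the pool on top of interest. If this rate grows exponentially, anyone who spends a little more than the others on healthcare eventually faces a vanishing fraction of it. Her wealth then compounds much faster than her chance of survival declines, and with risk aversion below one the gain is unbounded. The question is what takes the place of the representative agent.

Mathematically, the model is a deterministic mean field game with an infinite horizon, unbounded controls, and a non-concave individual problem whose value is infinite at many prices. The analysis has three main ingredients. The aggregate budget, combined with H\"older's inequality, prevents utility from escaping to infinite age, and gives existence (Theorem~\ref{thm:exist}). An explicit Lyapunov function rules out symmetric equilibria, including those in which mortality oscillates (Theorem~\ref{thm:sym}). An identity for the elasticity of consumption with respect to mortality turns bounds on prices into individual mortality laws, although prices have no explicit form (Theorem~\ref{thm:ind}).

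On the economic side, the closest earlier works are \citet{DK} and \citet{PB}, who show that annuities distort hidden investment in longevity. Pooled linear pricing goes back to \citet{Pauly} and, for annuities, to \citet{Abel}. \citet{HR} study it in continuous time with health types assigned at birth, and \citet{Platoni} combines hidden types with hidden actions. That moral hazard creates non-convexities is known from \citet{HL} and \citet{AS}. Equilibrium as a distribution over actions follows \citet{MC}, and \citet{Matsuyama} explains diversity by symmetry breaking. The model of \citet{GH} is extended to recursive utility by \citet{AH}, and \citet{FZ} study the timing of an irreversible health investment. Both papers concern a single decision maker. To our knowledge, neither the conflict between Gompertz' law and symmetric pooling nor the structure of the resulting equilibria has been established before.

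The results have three implications, which are sharpest when healthcare cannot bring aging close to a stop (case (S) of Assumption~\ref{ass:tail}). First, frailty can be an outcome of the market: individual mortality curves are asymptotically proportional, and the factor of proportionality takes infinitely many values. Second, wealth and longevity become linked, even though wealth has no direct effect on health. Third, the life table of the cohort ages more slowly than any of its members, at a rate that depends on medical technology alone.

Section 2 describes the model and Section 3 states the main results. Section 4 considers markets that close at a finite age, Section 5 discusses a calibration, and Section 6 concludes. Proofs are in the appendices.

\section{The Model}

\subsection{Preferences and Lifetimes}

A cohort consists of a continuum of individuals, each with initial wealth $x>0$ and initial mortality $m>0$. Each maximizes expected lifetime utility from consumption, with time preference $\delta$ and
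\[
U(y)=\frac{y^{1-\gamma}}{1-\gamma},\qquad 0<\gamma<1 .
\]
There is no bequest motive. In the notation of \citet{GH}, death is a total loss ($\zeta=0$). As in their main theorem, the safe rate $r$ satisfies
\[
\bar c:=\frac{\delta}{\gamma}+\Big(1-\frac1\gamma\Big)r>0 .
\]

\subsection{Healthcare and Mortality}

Let $L^{1,+}_{\rm loc}$ be the set of nonnegative, locally integrable functions of age $t\ge0$. A \emph{plan} $h\in L^{1,+}_{\rm loc}$ specifies healthcare spending as a fraction of wealth. It determines mortality $M$, cumulative hazard $\Lambda$, and cumulative spending $H$ through
\[
\dot M_t=(\beta-g(h_t))M_t,\quad M_0=m,\qquad \Lambda_t=\int_0^tM_s\,ds,\qquad H_t=\int_0^th_s\,ds ,
\]
where $\beta>0$ is the natural rate of aging. The following assumption holds throughout.

\begin{assumption}\label{ass:g}
The efficacy $g$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $g(0)=0$, $g'>0$, $g''<0$, $g'(0+)=\infty$, and $g'(\infty)=0$.
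\end{assumption}

Write $I:=(g')^{-1}$ and $\bar g:=g(\infty)\in(0,\infty]$.

\subsection{Savings}

Savings are held in the actuarial notes of \citet{Yaari}. A note pays the safe rate plus a \emph{mortality credit} $\rho_t$ while its holder is alive, and is forfeited at death. Short positions are not allowed. Since $\rho\ge0$ and there is no bequest motive, all wealth is held in notes. Given a schedule $\rho\in L^{1,+}_{\rm loc}$ and a consumption-wealth ratio $c\in L^{1,+}_{\rm loc}$, the wealth of a survivor is
\[
X_t=x\exp\Big(rt+R_t-H_t-\int_0^tc_s\,ds\Big),\qquad R_t:=\int_0^t\rho_s\,ds ,
\]
and expected utility is
\[
J(c,h):=\int_0^\infty e^{-\delta t-\Lambda_t}U(c_tX_t)\,dt .
\]

Insurers observe age, but not healthcare, mortality, or holdings with other insurers. Thus all individuals of the same age receive the same credit, and competition drives profits to zero. Equivalently, the cohort runs a large pooled annuity fund \citep{Stamos}, which shares the balances of the deceased among survivors in proportion to their own balances.

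\subsection{Problem Formulation}

\begin{definition}\label{def:eq}
An \emph{equilibrium} is a schedule $\rho\in L^{1,+}_{\rm loc}$ and a Borel probability $\nu$ on policies $(c,h)$ such that:
\begin{itemize}
\item[(i)] the supremum of $J$ is finite, and $\nu$-almost every policy attains it;
\item[(ii)] for almost every $t$, with $\E$ denoting the integral with respect to $\nu$,
\begin{equation}\label{zero}
\rho_t=\frac{\E[e^{-\Lambda_t}X_tM_t]}{\E[e^{-\Lambda_t}X_t]} .
\end{equation}
\end{itemize}
An equilibrium has \emph{at most $j$ classes} if $\nu$ is carried by $j$ policies, and \emph{infinitely many classes} if it is carried by no finite set. It is \emph{symmetric} if it has one class.
\end{definition}

The life table of the cohort is the survival function $S_t:=\E[e^{-\Lambda_t}]$. In a symmetric equilibrium \eqref{zero} reads $\rho=M$, which is Yaari's fair annuity.

\section{Main Results}

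This section first recalls the case without pooling. It then describes equilibria with pooling, the individuals within them, and the cohort as a whole.

\subsection{Healthcare without Pooling}

The main theorem of \citet{GH} assumes that
\begin{equation}\label{GH}
b:=\beta-g\Big(I\Big(\frac{1-\gamma}{\gamma}\Big)\Big)>0 .
\end{equation}
The following benchmark is a direct consequence of their results.

\begin{proposition}\label{prop:bench}
Let \eqref{GH} hold. Suppose either that there are no annuities ($\rho\equiv0$), or that health is observable and each individual is credited her own mortality rate. Then there is an optimal plan, independent of wealth, along which the growth rate of mortality converges to $b$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:indiv}.
\end{proof}

Thus annuities as such are compatible with a representative agent and with Gompertz' law. The effects below come from pooling.

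\subsection{Equilibrium with Pooling}

\begin{theorem}\label{thm:exist}
An equilibrium exists. In every equilibrium, optimal policies are totally ordered: of two distinct ones, one has both strictly lower mortality and a strictly lower consumption-wealth ratio at all ages $t>0$.
\end{theorem}

\begin{proof}
See Lemma~\ref{lem:order} and Appendix~\ref{sec:exist}.
\end{proof}

\begin{theorem}\label{thm:sym}
\begin{itemize}
\item[(i)] If \eqref{GH} holds, no equilibrium is symmetric, whatever the initial mortality $m$.
\item[(ii)] If \eqref{GH} fails, then for some initial mortality there is a symmetric equilibrium, in which mortality is constant.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:sym}.
\end{proof}

The condition that gives Gompertz' law in Proposition~\ref{prop:bench} is therefore exactly the one that excludes a representative annuitant for every initial mortality. It holds for $\eps g$ whenever $\eps>0$ is small, so the symmetric equilibrium of Yaari's model, where $g\equiv0$, does not survive the introduction of even a little healthcare. Under \eqref{GH}, equally well-off individuals lead different lives: some are healthier and consume less of their wealth at every age.

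\subsection{Individual Mortality and Wealth}

The old-age behavior of equilibria depends on whether healthcare can reverse aging, at any cost.

\begin{assumption}\label{ass:tail}
One of the following holds.
\begin{itemize}
\item[(S)] Aging can only be slowed: $\bar g<\beta$, and $(\bar g-g(h))\log h\to0$ as $h\to\infty$.
\item[(R)] Aging can be reversed: $\bar g>\beta$, and $\limsup_{h\to\infty}hg'(h)/g(h)<1$.
\end{itemize}
\end{assumption}

For example, $g(h)=\bar g\sqrt{h/(1+h)}$ with $\bar g<\beta$ satisfies (S), and isoelastic efficacy satisfies (R). The next result also requires
\begin{equation}\label{strong}
g(I(1-\gamma))<\beta .
\end{equation}
This condition implies \eqref{GH}, and is automatic in case (S).

\begin{theorem}\label{thm:ind}
Let Assumption~\ref{ass:tail} and \eqref{strong} hold. In every equilibrium, the \emph{frailty}
\[
Z:=\lim_{t\to\infty}e^{-bt}M_t\in[0,\infty)
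\]
exists for each optimal policy, and has the following properties.
\begin{itemize}
\item[(i)] $\nu(0<Z\le z)>0$ for all $z>0$. In particular, there are infinitely many classes.
\item[(ii)] If $Z>0$, then $R_t/\Lambda_t\to0$ and
\[
\log X_t\sim-\frac{Z}{\gamma b}\,e^{bt}\qquad\text{as }t\to\infty .
\]
\item[(iii)] In case (S), $Z>0$ for every optimal policy.
\end{itemize}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:S} and~\ref{sec:R}.
\end{proof}

The law $M_t\sim Ze^{bt}$ is the proportional frailty model of \citet{VMS}. Here it is a conclusion, and the distribution of $Z$ is an equilibrium object. The common slope $b$ is the one that prevails without annuities. Part (ii) explains why: the credits that an individual with $Z>0$ receives become a negligible fraction of the actuarially fair ones, because the pool is eventually dominated by healthier people.

Part (ii) also links wealth to longevity. If two individuals have frailties $0<Z_1<Z_2$, the ratio of the wealth of the first to that of the second tends to infinity.

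\subsection{The Life Table}

In case (S), the lowest conceivable mortality and cumulative hazard are
\[
\uM_t:=me^{\ub t},\qquad \uL_t:=\int_0^t\uM_s\,ds,\qquad\text{where }\ub:=\beta-\bar g\in(0,b).
\]
If $\bar g>\beta$, let $h^*:=g^{-1}(\beta)$ be the spending rate that stops aging, and set
\[
\rho^*:=\frac{\delta}{1-\gamma}-r+h^* .
\]

\begin{theorem}\label{thm:table}
Let Assumption~\ref{ass:tail} hold. For every equilibrium there is a constant $C$ such that:
\begin{itemize}
\item[(i)] In case (S),
\[
\uL_t\le-\log S_t\le C\uL_t\quad\text{for }t\ge1,\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{R_t}{\uL_t}=\frac1{1-\gamma}.
\]
\item[(ii)] In case (R),
\[
t/C\le-\log S_t\le Ct\quad\text{for }t\ge1,\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{R_t}{t}\le\rho^* .
\]
\end{itemize}
In both cases, $\lim_{t\to\infty}t^{-1}\log(-\log S_t)=(\beta-\bar g)^+$.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:S} and~\ref{sec:R}.
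\end{proof}

Without pooling, the slope $b$ of the life table depends on preferences and on the cost of healthcare. With pooling it depends on neither, and falls to the minimum that technology permits. In case (R) the average mortality of the cohort stays between two positive constants. This is a weak form of the late-life plateau reported by \citet{Barbi}, and it arises even when \eqref{GH} holds, that is, when nobody would choose to stop aging without annuities.

\section{Markets That Close}\label{sec:close}

The deviation described in the introduction has infinite value, which may suggest that the results are an artifact of an infinite horizon. Suppose instead that the market \emph{closes at age $n$}: the credit is zero after $n$, and \eqref{zero} is required only for $t\le n$. Then every policy has finite utility under every schedule.

\begin{theorem}\label{thm:close}
For each closing age $n$, an equilibrium exists. If \eqref{GH} holds and $n$ is large enough, none is symmetric. Under the hypotheses of Theorem~\ref{thm:ind}, for each $j$ and all sufficiently large $n$, every equilibrium has more than $j$ classes.
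\end{theorem}

\begin{proof}
See Appendix~\ref{sec:exist}.
\end{proof}

\section{Calibration and Implications}

\citet{GH} use $r=\delta=1\%$, $\beta=7.7\%$, $\gamma=0.67$, and $g(h)=0.1\,h^{0.46}/0.46$. Their calibration includes a bequest, so the following figures are only illustrative.

With these values $g(I((1-\gamma)/\gamma))\approx5.6\%$, so \eqref{GH} holds and no equilibrium is symmetric. Case (R) applies, with $h^*\approx10.5\%$ and $\rho^*\approx12.5\%$. Thus no equilibrium can pay a long-run average mortality credit above about $12.5\%$ a year, while the fair credit on any Gompertz table grows without bound. The cap is the credit at which a person can stop aging, save the rest, and keep her discounted utility from declining.

Condition \eqref{strong} narrowly fails for these values, since $g(I(1-\gamma))\approx7.9\%$. It holds, and Theorem~\ref{thm:ind} applies, if the coefficient $0.1$ in $g$ is replaced by $0.098$.

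\section{Conclusion}

With risk aversion below one, Gompertz' law, hidden healthcare, and pooled annuities cannot coexist with a representative agent. When aging can only be slowed, as in case (S), the market resolves the conflict by producing frailty, a link between wealth and longevity, and a life table that ages at the technological minimum.

Some questions are not settled here. If \eqref{GH} holds but \eqref{strong} does not, we prove that equilibria are asymmetric, but not that they have infinitely many classes. In case (R) we do not exclude a positive mass with $Z=0$, and Theorems~\ref{thm:ind} and~\ref{thm:table} omit the borderline $\bar g=\beta$. Uniqueness is not claimed. Finally, the results describe old ages, and the healthiest classes may be a very small part of the cohort.

\appendix

\section{Proofs of Main Results}

Set
\[
a:=1/\gamma,\qquad k:=a-1=(1-\gamma)/\gamma,\qquad K:=\bar c+\beta .
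\]
The letter $C$ denotes positive constants, which may change from line to line and depend on the equilibrium, but not on the plan or on age. Every plan satisfies $M_t\le me^{\beta t}$.

For $p>0$ let $\eta(p):=I(k/p)$, with $\eta(0):=0$, and let $v:=g\circ\eta$. Both functions are continuous and strictly increasing on $[0,\infty)$, and $C^1$ on $(0,\infty)$. Define the strictly concave function
\[
\Phi(p):=\min_{h\ge0}\{kh+p(\beta-g(h))\}=k\eta(p)+p\Phi'(p),\qquad \Phi'(p)=\beta-v(p).
\]
Then $b=\Phi'(1)$, and \eqref{GH} and \eqref{strong} read $v(1)<\beta$ and $v(a)<\beta$. If $\bar g>\beta$, then $\Phi$ is maximal at $p^*:=k/g'(h^*)$, and
\[
\eta(p^*)=h^*,\qquad v(p^*)=\beta,\qquad \bar c+\Phi(p^*)=k\rho^* .
\]
For any plan and any constant $p>0$, integrating $kh\ge\Phi(p)-p\dot M/M$ gives
\begin{equation}\label{tangent}
e^{-k(H_s-H_t)}\le e^{-\Phi(p)(s-t)}(M_s/M_t)^p,\qquad s\ge t .
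\end{equation}

\subsection{The Individual Problem}\label{sec:indiv}

Given a schedule $\rho$ and a plan $h$, define
\[
F_t:=\exp(kR_t-\bar ct-a\Lambda_t-kH_t),\qquad T_t:=\int_t^\infty F_s\,ds,\qquad A(h):=T_0 .
\]

\begin{lemma}\label{lem:reduce}
We have $\sup_cJ(c,h)=U(x)A(h)^\gamma$. If $A(h)<\infty$, the unique maximizer is $c=F/T$, for which $\exp(-\int_0^tc)=T_t/A(h)$.
\end{lemma}

\begin{proof}
The function $f_t:=c_t\exp(-\int_0^tc)$ satisfies $\int f\le1$, and $J=U(x)\int f^{1-\gamma}F^\gamma$. H\"older's inequality gives the upper bound. If $A(h)<\infty$, equality holds exactly when $f=F/A(h)$, that is, when $c=F/T$. If $A(h)=\infty$, take $f=F1_{[0,n]}/(2\int_0^nF)$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
If $\rho=M$, then $F$ is the same as with $\rho\equiv0$ and initial mortality $\gamma m$. By Lemma~\ref{lem:reduce} it suffices to treat $\rho\equiv0$. Theorem 3.1 of \citet{GH}, with $\zeta=0$, gives an optimal plan $h=I(ku(M)/(Mu'(M)))$, where $u$ is increasing and concave. By their Lemma A.2, the ratio $u(m)/(mu'(m))$ is at least one and tends to one as $m\to\infty$. Hence $h\le I(k)$, $M\to\infty$, and $h\to I(k)$.
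\end{proof}

Call $\rho$ \emph{viable} if $A^*:=\sup_hA(h)<\infty$, and a plan \emph{optimal} if it attains $A^*$. From now on $c:=F/T$, and $\nu$ is regarded as a distribution of plans.

\begin{lemma}\label{lem:foc}
Let $\rho$ be viable. Every plan satisfies
\begin{equation}\label{Fbound}
F_t\le A^*(K+aM_t).
\end{equation}
For an optimal plan, $c\le K+aM$, and
\begin{equation}\label{pdef}
p_t:=\frac a{T_t}\int_t^\infty F_s(\Lambda_s-\Lambda_t)\,ds=\frac a{T_t}\int_t^\infty M_sT_s\,ds
\end{equation}
is finite and positive. Moreover, $h=\eta(p)$ almost everywhere, and
\begin{equation}\label{ode}
\dot M=\Phi'(p)M,\qquad \dot p=cp-aM,\qquad \dot c=c\,(c-\bar c-aM-k\eta(p)+k\rho).
\end{equation}
\end{lemma}

\begin{proof}
Modify a plan by stopping healthcare at age $t$, and put $y=(e^{\beta s}-1)/\beta\ge s$. Since $\rho\ge0$ and $ds=dy/(1+\beta y)\ge e^{-\beta y}dy$, the integral of the modified $F$ over $[t,\infty)$ is at least
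\[
F_t\int_0^\infty e^{-\bar cs-aM_ty}\,ds\ge\frac{F_t}{K+aM_t}.
\]
This integral is at most $A^*$, which gives \eqref{Fbound}. For an optimal plan it is at most $T_t$, which gives $c\le K+aM$.

Let $h$ be optimal. The plan $h+1_{[0,1]}$ has mortality $(1-\eps)M$ after age $1$, for some $\eps>0$. Its value is finite, so $\int Fe^{a\eps\Lambda}<\infty$, and $p$ is finite.

Let $\tilde h$ be a plan that equals $h$ outside a bounded interval, and let $V_t:=\int_0^t(g(\tilde h)-g(h))$, which is bounded. By concavity of $g$, the plan $h^\eps:=h+\eps(\tilde h-h)$, $0<\eps<1$, has mortality at most $Me^{-\eps V}$. Using $e^y\ge1+y$,
\[
0\ge A(h^\eps)-A(h)\ge\int_0^\infty F_t\Big(a\int_0^tM_s(1-e^{-\eps V_s})\,ds-\eps k(\tilde H_t-H_t)\Big)dt .
\]
Divide by $\eps$ and let $\eps\downarrow0$. Dominated convergence and Fubini's theorem yield
\begin{equation}\label{var}
\int_0^\infty T_t\Big(p_t\big(g(\tilde h_t)-g(h_t)\big)-k(\tilde h_t-h_t)\Big)dt\le0 .
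\end{equation}
Since $\eta(p)$ is the unique maximizer of $pg(h)-kh$, the choice $\tilde h=\eta(p)$ on bounded intervals gives $h=\eta(p)$. Differentiating the definitions of $p$ and $c$ gives \eqref{ode}.
\end{proof}

Optimal plans are henceforth identified with their continuous versions. Let $\mathcal A(t,\mu)$ be the supremum of $T_t/F_t$ over plans that start at age $t$ with mortality $\mu$. It is nonincreasing in $\mu$. The continuation of an optimal plan is optimal, so such a plan satisfies $1/c_t=\mathcal A(t,M_t)$.

\begin{lemma}\label{lem:order}
Two distinct optimal plans can be labeled so that $M^1_t>M^2_t$ and $c^1_t>c^2_t$ for all $t>0$. Then $p^1_0\le p^2_0$ and $T^1\le T^2$.
\end{lemma}

\begin{proof}
Suppose that $M^1_t=M^2_t$ for some $t>0$. Then $c^1_t=c^2_t$, and the plan that switches from $h^1$ to $h^2$ at $t$ is optimal, hence continuous. Thus $p^1_t=p^2_t$. The system \eqref{ode} is locally Lipschitz in $(M,p,c)\in(0,\infty)^3$, so the two plans coincide.

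Distinct plans can therefore be labeled so that $M^1>M^2$ on $(0,\infty)$. Using $h^1$ from age $t$, with the lower mortality $M^2_t$, gives a value strictly above $1/c^1_t$. Hence $c^2_t<c^1_t$, and $T^1\le T^2$ by Lemma~\ref{lem:reduce}. Comparing the derivatives of $M^1$ and $M^2$ at zero gives $p^1_0\le p^2_0$.
\end{proof}

\begin{lemma}\label{lem:bounds}
An optimal plan has the following properties.
\begin{itemize}
\item[(i)] The function $q:=(\bar c+aM+\Phi(p)-c)/k$ is nonnegative, and
\[
\dot c/c=p\Phi'(p)+k(\rho-q),\qquad \dot q=c(q-\rho).
\]
\item[(ii)] If \eqref{GH} holds, then $1/p\le1+K/(aM)$.
\item[(iii)] Let \eqref{GH} hold, and let $\rho\le M+\eps$ for an integrable function $\eps\ge0$. Then $M\le\xi c$ and $p\le a\xi$, where $\xi_t:=\exp(k\int_t^\infty\eps_s\,ds)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first equation restates the last one in \eqref{ode}. The second follows because $aM+\Phi(p)$ has derivative $cp\Phi'(p)$. In particular $qT$ has derivative $-\rho F\le0$. If $q$ is ever negative, then $q\to-\infty$, because $T\to0$. Since $kq\ge\Phi(p)-\beta$, it follows that $\Phi(p)\to-\infty$. Then $p\to\infty$, and $\Phi'(p)$ is eventually below a negative constant, so $M$ is integrable. But \eqref{pdef} gives $p_t\le a\int_t^\infty M\to0$, a contradiction.

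(ii) The claim is that $\psi:=aM(1-p)-Kp\le0$. We have $\dot p\le(K+aM)p-aM=-\psi$. While $\psi>0$, $p$ is below one and decreasing, so $M$ increases by \eqref{GH}, and $\psi$ increases. Thus, if $\psi_t>0$, then $\dot p\le-\psi_t$ forever after. This contradicts $p>0$.

(iii) By \eqref{GH}, $\Phi(1)>0$. Then \eqref{tangent} with $p=1$ and the identity $a-k=1$ give
\[
F_s/F_t\le\xi_t\,(M_s/M_t)\,e^{-(\Lambda_s-\Lambda_t)},\qquad s\ge t.
\]
Integrating in $s$ yields $M_tT_t\le\xi_tF_t$. Since $\xi$ is nonincreasing, \eqref{pdef} gives $p\le a\xi$.
\end{proof}

Give $C(\R_+)$ the topology of locally uniform convergence. Let $\mathcal K_P$ be the closure of the set of plans that are optimal for some viable schedule and have $p_0\le P$.

\begin{lemma}\label{lem:compact}
For each $P$, the set $\mathcal K_P$ is compact.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:foc}, $-ame^{\beta t}\le\dot p_t\le(K+ame^{\beta t})p_t$. Thus the functions $p$ are uniformly bounded and uniformly Lipschitz on bounded intervals. Apply the Arzel\`a--Ascoli theorem and the continuity of $\eta$.
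\end{proof}

\subsection{Bounds on Equilibria}

In an equilibrium, let
\[
Y_t:=e^{-rt-\Lambda_t}X_t/x=\exp\Big(R_t-\Lambda_t-H_t-\int_0^tc\Big).
\]
Then \eqref{zero} reads $\rho=\E[YM]/\E[Y]$.

\begin{lemma}\label{lem:budget}
In any equilibrium, with or without a closing age,
\[
\frac1{K+am}\le A^*\le\frac1{\bar c},\qquad \E[T_t]\le\frac{e^{-\gamma\bar ct}}{\bar c},\qquad \E[p_0]\le\frac{a^2(K+am)}{\bar c}.
\]
Without a closing age, $\E[Y_t]=1-\int_0^t\E[Y_s(c_s+h_s)]\,ds$.
\end{lemma}

\begin{proof}
We have $\dot Y=Y(\rho-M-c-h)$. The term $\E[Y(\rho-M)]$ is zero while the market is open, and negative afterwards. This gives the last claim, and in both cases the aggregate budget $\E\int_0^\infty Yc\le1$. From the definitions,
\[
F_te^{\gamma\Lambda_t}=e^{-\gamma\bar ct}(A^*Y_tc_t)^{1-\gamma}.
\]
Hence, by H\"older's inequality,
\[
\E\int_t^\infty F_se^{\gamma\Lambda_s}\,ds\le(A^*)^{1-\gamma}\big(e^{-\bar ct}/\bar c\big)^\gamma .
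\]
At $t=0$ the left side is at least $A^*$, so $A^*\le1/\bar c$. The bound on $\E[T_t]$ follows. The lower bound on $A^*$ is \eqref{Fbound} at $t=0$, and the bound on $\E[p_0]$ follows from $\Lambda\le ae^{\gamma\Lambda}$.
\end{proof}

In the rest of this appendix the market never closes. Taking logarithms in \eqref{Fbound} shows that every plan $h'$, optimal or not, restricts the schedule:
\begin{equation}\label{cap}
kR_t\le kH'_t+a\Lambda'_t+C(1+t).
\end{equation}

\begin{lemma}\label{lem:cap}
If $\bar g>\beta$, then $\limsup R_t/t\le\rho^*$. In case (S), $\limsup R_t/\uL_t\le1/(1-\gamma)$.
\end{lemma}

\begin{proof}
A constant plan $h'>h^*$ has bounded $M'$ and $\Lambda'$, so \eqref{Fbound} gives $\limsup R_t/t\le\bar c/k+h'$. Let $h'\downarrow h^*$.

In case (S), apply \eqref{cap} at age $t$ to the constant plan $h'=e^{\ub t/2}$. Then $t(\bar g-g(h'))\to0$ as $t\to\infty$, so $\Lambda'_t\le(1+o(1))\uL_t$. Also $H'_t=o(\uL_t)$, and $a/k=1/(1-\gamma)$.
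\end{proof}

The next estimate measures how far $p$ can be from one.

\begin{lemma}\label{lem:D}
Let \eqref{GH} hold. For an optimal plan, set $D_t:=\int_0^t\big(aM|1-1/p|+kh\big)ds$. Then
\begin{equation}\label{D}
D_t\le C+2Kt+\log\big(e^{kR_t}p_t/c_t\big).
\end{equation}
If $t+R_t+D_t=o(\Lambda_t)$ and $\inf M>0$, then $\log X_t\sim-a\Lambda_t$.
\end{lemma}

\begin{proof}
By \eqref{ode} and Lemma~\ref{lem:reduce},
\begin{equation}\label{intc}
\log\frac{p_t}{p_0}+\int_0^t\frac{aM}p\,ds=\int_0^tc\,ds=\log\frac{A^*c_t}{F_t}.
\end{equation}
Inserting the definition of $F$ gives the identity
\[
\int_0^t\big(aM(1-1/p)+kh\big)ds=kR_t-\bar ct+\log\frac{p_t}{c_tp_0A^*}.
\]
By Lemma~\ref{lem:bounds}(ii), $aM(1-1/p)\ge-K$, and $p_0$ is bounded away from zero. This proves \eqref{D}.

If $\inf M>0$, then $\inf p>0$, and \eqref{intc} gives $\int_0^tc\ge a\Lambda_t-D_t-O(1)$. Also $\int_0^tc\le a\Lambda_t+Kt$. The last claim follows from the formula for $X$.
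\end{proof}

\subsection{Symmetric Equilibria}\label{sec:sym}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
(i) Suppose that $\rho=M$ for an optimal plan. By Lemmas~\ref{lem:foc} and~\ref{lem:bounds},
\begin{equation}\label{box}
M\le c\le K+aM,\qquad \frac{aM}{K+aM}\le p\le a .
\end{equation}

{\bf Case I:} $v(a)<\beta$. Then $\dot M/M\ge\Phi'(a)>0$, so $R=\Lambda$ grows at least exponentially. A constant plan $h'>\eta(a)$ has $M'/M\to0$, hence $\Lambda'=o(\Lambda)$. This contradicts \eqref{cap}.

{\bf Case II:} $v(a)\ge\beta$. Then $\bar g>\beta$, and $p^*>1$ by \eqref{GH}. With $q\ge0$ as in Lemma~\ref{lem:bounds}(i), define
\[
N:=k\rho^*+q>0,\qquad \mathcal L:=\log c-p^*\log M+k\log N .
\]
We claim that $\mathcal L$ is a Lyapunov function. Put
\[
\Delta:=\Phi(p^*)-\Phi(p)\ge0,\qquad z:=q-M,\qquad y:=c/N>0 .
\]
The definition of $q$ gives $c=N-az-\Delta$, that is, $az=N(1-y)-\Delta$. Concavity of $\Phi$ gives $(p-p^*)\Phi'(p)\le-\Delta$. By Lemma~\ref{lem:bounds}(i) and $k/a=1-\gamma$,
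\begin{align*}
\dot{\mathcal L}&=(p-p^*)\Phi'(p)-kz(1-y)\\
&\le-\Delta-(1-\gamma)N(1-y)^2+(1-\gamma)\Delta(1-y)\ \le\ -\gamma\Delta .
\end{align*}

We conclude by the invariance argument of \citet{LaSalle}. Since $c\ge M$,
\[
\mathcal L_0\ge\mathcal L_t\ge(1-p^*)\log M_t+k\log(k\rho^*).
\]
As $p^*>1$, this shows that $\inf M>0$. By Lemma~\ref{lem:cap}, $\liminf M\le\rho^*$. In view of \eqref{box}, there are ages $t_i\to\infty$ along which $(M,p,c)$ converges to a point of $(0,\infty)^3$ whose first coordinate is some $\mu\le\rho^*$. Along these ages $\mathcal L$ is bounded below, so $\int_0^\infty\Delta<\infty$.

With $\rho=M$ the system \eqref{ode} is autonomous. On a short interval, its solution from the limit point is the uniform limit of the trajectories started at $t_i$. Along this solution $\Delta\equiv0$, that is, $p\equiv p^*$. The three equations in \eqref{ode} then give, in turn,
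\[
M\equiv\mu,\qquad c\equiv a\mu/p^*,\qquad c=k\rho^*+\mu .
\]
Thus $a\mu/p^*=k\rho^*+\mu\ge a\mu$, which contradicts $p^*>1$.

(ii) If \eqref{GH} fails, then $\bar g>\beta$ and $p^*\le1$. Take
\[
m:=\frac{p^*k\rho^*}{a-p^*},\qquad \rho\equiv m,\qquad c^*:=\frac{am}{p^*}=k\rho^*+m .
\]
Then $k(\rho^*-m)=(1-p^*)c^*$. By \eqref{tangent} with $p=p^*$, every plan satisfies
\[
F_t\le\big(e^{-c^*t}\big)^{1-p^*}\Big(\frac{M_t}m\,e^{-a\Lambda_t/p^*}\Big)^{p^*}.
\]
Each of the two functions in parentheses has integral at most $1/c^*$, so $A(h)\le1/c^*$ by H\"older's inequality. The plan $h\equiv h^*$ has $F_t=e^{-c^*t}$ and $M\equiv m=\rho$. It is therefore optimal, and forms a symmetric equilibrium.
\end{proof}

\subsection{Aging That Can Only Be Slowed}\label{sec:S}

\begin{proof}[Proof of Theorems~\ref{thm:ind} and~\ref{thm:table} in case (S)]
For an optimal plan let $\kappa_t:=M_t/\uM_t$. This function is strictly increasing, with $\kappa_0=1$ and $\dot\kappa/\kappa=\bar g-v(p)\le\bar g$. In particular $M\ge m$, so $1/p\le C$ by Lemma~\ref{lem:bounds}(ii).

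{\bf Step 1:} for each $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{DS}
D_t\le C_\eps+a(1+\eps)\uL_t\qquad\text{whenever }\kappa_t\ge1+2\eps .
\end{equation}
Indeed, by Lemma~\ref{lem:cap}, for $s\ge t$,
\[
2Kt+kR_s\le C_\eps+a(1+\eps)\uL_s\le C_\eps+a(1+\eps)\uL_t+a\,\frac{1+\eps}{1+2\eps}\,(\Lambda_s-\Lambda_t).
\]
By \eqref{pdef},
\[
e^{kR_t}\frac{p_t}{c_t}\le a\int_t^\infty e^{kR_s-a(\Lambda_s-\Lambda_t)}(\Lambda_s-\Lambda_t)\,ds .
\]
Combine these bounds, change variable to $\Lambda_s-\Lambda_t$ using $ds\le d\Lambda_s/m$, and apply \eqref{D}.

{\bf Step 2:} $\kappa_t\to\infty$ for every optimal plan. Choose $\eps>0$ with $\kappa_1\ge1+2\eps$, and suppose that $\kappa$ is bounded. Then $\int_0^\infty(\bar g-v(p))<\infty$, so each set $\{t:p_t\le P\}$ has finite measure. Since $1/p$ is bounded, $\int_{t-1}^tds/p_s\to0$, whence $\int_0^tM/p=o(\uL_t)$. It follows that
\[
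D_t\ge a\Lambda_t-o(\uL_t)\ge a(1+2\eps-o(1))\uL_t ,
\]
which contradicts \eqref{DS}.

{\bf Step 3:} the individual law. Since $v$ is bounded, and $C^1$ near $1$, we have $|v(p)-v(1)|\le C|1-1/p|$ for all $p>0$. Once $\kappa_t\ge2$ and $t\ge1$, \eqref{DS} gives
\[
\int_t^{t+1}|v(p)-v(1)|\,ds\le\frac{CD_{t+1}}{M_t}\le\frac C{\kappa_t}.
\]
By Step 2, $\log\kappa_{t+1}-\log\kappa_t\to\bar g-v(1)>0$. Thus $\sum_i1/\kappa_i<\infty$, and $v(1)-v(p)$ is integrable. This function is the derivative of $\log(e^{-bt}M_t)$, so $Z$ exists in $(0,\infty)$. Both $R_t$ and $D_t$ are $O(\uL_t)=o(\Lambda_t)$, and Lemma~\ref{lem:D} completes the proof of Theorem~\ref{thm:ind}(ii) and (iii).

{\bf Step 4:} the mass of the healthy. Let
\[
\bar\kappa:=\frac4{(1-\gamma)(1-e^{-\ub})},\qquad \phi(t):=\nu(\kappa_t\le\bar\kappa).
\]
The function $\phi$ is nonincreasing. We claim that $\phi(t)\ge e^{-C\uL_t}$ for $t\ge1$.

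Consider a plan with $\kappa_{t-1}\le\bar\kappa<\kappa_t$, and let $s\in[t,t+1]$. Then $2\le\kappa_s\le\bar\kappa e^{2\bar g}$. Hence $\Lambda_s$, $H_s$, and $\int_0^sc$ are at most $C\uL_t$, by \eqref{DS} and $c\le K+aM$. Thus $e^{-R_s}Y_s\ge e^{-C_1\uL_t}$ for such plans, with a fixed constant $C_1$. For all plans, $e^{-R_s}Y_s\le1$. Suppose that
\begin{equation}\label{few}
\phi(t)\le e^{-C_1\uL_t}\big(\phi(t-1)-\phi(t)\big).
\end{equation}
Then the plans with $\kappa_t>\bar\kappa$ account for at least half of $\E[Y_s]$, so $\rho_s\ge\bar\kappa\uM_s/2$ on $[t,t+1]$. Since $\uL_t\le e^{-\ub}\uL_{t+1}$, this gives $R_{t+1}\ge2\uL_{t+1}/(1-\gamma)$. By Lemma~\ref{lem:cap}, \eqref{few} therefore fails for all large $t$. For such $t$,
\[
\phi(t)>0\qquad\text{and}\qquad\phi(t)\ge\tfrac12e^{-C_1\uL_t}\phi(t-1).
\]
Iterate this inequality. The claim follows because $\uL_t+\uL_{t-1}+\cdots\le C\uL_t$.

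{\bf Step 5:} consequences. If $\kappa_t\le\bar\kappa$, then $\Lambda_t\le\bar\kappa\uL_t$. Therefore
\[
e^{-\uL_t}\ge S_t\ge\phi(t)e^{-\bar\kappa\uL_t}\ge e^{-C\uL_t}.
\]
Next, Lemma~\ref{lem:bounds}(ii) gives $v(1)-v(p_t)\le C(1/p_t-1)^+\le Ce^{-\ub t}$. Hence $Z\le Ce^{-bt}M_t$ for all $t$. On the set $\{\kappa_t\le\bar\kappa\}$, which has positive mass, $Z\le Ce^{-(b-\ub)t}$. This proves Theorem~\ref{thm:ind}(i).

Finally, suppose that $\limsup R_t/\uL_t<1/(1-\gamma)$. Then all plans satisfy $F_t\le Ce^{-\eps\Lambda_t}$ for some $\eps>0$, with $\Lambda_t\ge mt$. Hence $p_0$ is bounded over optimal plans, and $A$ is continuous under locally uniform convergence. For each integer $i$, Step 4 provides an optimal plan with $\kappa_i\le\bar\kappa$. By Lemma~\ref{lem:compact}, a subsequence converges to an optimal plan with $\kappa\le\bar\kappa$ at all ages. This contradicts Step 2, and Lemma~\ref{lem:cap} completes the proof.
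\end{proof}

\subsection{Aging That Can Be Reversed}\label{sec:R}

\begin{lemma}\label{lem:R}
In case (R), optimal plans satisfy $p+h\le C(1+M)$, and $\E[Y_t]\ge e^{-C(1+t)}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bounds}(i) gives $-\Phi(p)\le\bar c+aM$. That is,
\[
p\,(g(h')-\beta)-kh'\le\bar c+aM\qquad\text{for all }h'\ge0 .
\]
A fixed $h'>h^*$ gives the bound on $p$. The choice $h'=h$, with $p=k/g'(h)$, gives
\[
k\Big(\frac{g(h)-\beta}{g'(h)}-h\Big)\le\bar c+aM .
\]
Now $\limsup_{h\to\infty}hg'(h)/(g(h)-\beta)<1$. This holds by assumption if $\bar g=\infty$, and otherwise because $hg'(h)\le2(g(h)-g(h/2))\to0$. The bound on $h$ follows.

Thus $\E[Y(c+h)]\le C\,\E[Y(1+M)]=C(1+\rho)\E[Y]$. Apply Lemmas~\ref{lem:budget} and~\ref{lem:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table} in case (R)]
The bound on $R$ is in Lemma~\ref{lem:cap}. By Lemma~\ref{lem:R}, $S_t\ge e^{-R_t}\E[Y_t]\ge e^{-C(1+t)}$.

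For the opposite bound, let $\eps:=\Phi'(p^*/2)>0$. By \eqref{ode}, $p+aM/\eps$ is nondecreasing while $p\le p^*/2$. Hence
\[
p+aM/\eps\ge\min\{p^*/2,\ am/\eps\}\qquad\text{at all ages}.
\]
So at each age either $p$ or $M$ exceeds a fixed positive constant. Since $c\le K+aM$, in both cases $c\le C(cp+M)$. By \eqref{ode}, Lemma~\ref{lem:R}, and $M_t\le m+\beta\Lambda_t$,
\[
\int_0^tc\,ds\le C(p_t+\Lambda_t)\le C_2(1+\Lambda_t)
\]
for some $C_2\ge1$. Hence $e^{-C_2\Lambda_t}\le CT_t$. Jensen's inequality and Lemma~\ref{lem:budget} give
\[
S_t^{C_2}\le C\,\E[T_t]\le Ce^{-\gamma\bar ct}.
\]
Since $S$ is decreasing and $S_1<1$, it follows that $-\log S_t\ge t/C$ for $t\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind} in case (R)]
{\bf Step 1:} every optimal plan satisfies
\begin{equation}\label{DR}
D_t\le C(1+t)\qquad\text{whenever }M_t\ge m .
\end{equation}
Indeed, the constant plan $h^*$ keeps mortality at $m$, and has $F^*_t=\exp(kR_t-(\bar c+kh^*+am)t)$. If $M_t\ge m$, then
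\[
1/c_t=\mathcal A(t,M_t)\le\mathcal A(t,m)\le A^*/F^*_t .
\]
Also $p_t\le C(1+me^{\beta t})$ by Lemma~\ref{lem:R}. Now apply \eqref{D}.

{\bf Step 2:} there are $\lambda>0$ and $t_0\ge1$ such that, if an optimal plan has $M_t\ge t^\lambda$ for some $t\ge t_0$, then $\int_t^\infty|v(p)-v(1)|\le1$. In that case
\begin{equation}\label{escape}
e^{-1}\le e^{-b(u-t)}M_u/M_t\le e\qquad\text{for all }u\ge t .
\end{equation}

By (R), there is $\theta\in(0,1)$ with $g(h)\le Ch^\theta$ for $h\ge\eta(2)$. Suppose that $M\ge\mu\ge\max\{m,1\}$ on an interval $[s,s']$, with $1\le s\le s'\le s+1$. By \eqref{DR}, on this interval $\int|1-1/p|\le Cs/\mu$ and $\int h\le Cs$. Where $p\le2$, we have $|v(p)-v(1)|\le C|1-1/p|$. The part where $p>2$ has measure at most $Cs/\mu$, and there $|v(p)-v(1)|\le Ch^\theta$. By H\"older's inequality,
\[
\int_s^{s'}|v(p)-v(1)|\le Cs/\mu+Cs^\theta(s/\mu)^{1-\theta}\le Cs\mu^{\theta-1}.
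\]
Take $\lambda:=2/(1-\theta)$, and let $M_t\ge t^\lambda$ with $t$ large. As long as $\int_t^u|v(p)-v(1)|\le1$, we have $M_u\ge t^\lambda e^{b(u-t)-1}$. Summing the last estimate over unit intervals gives
\[
\int_t^u|v(p)-v(1)|\le Ct^{-2}\sum_{i\ge0}(t+i)e^{-(1-\theta)bi}\le\frac Ct .
\]
For $t\ge t_0$ the right side is at most $1/2$, so the integral never reaches $1$.

{\bf Step 3:} the individual law. By Step 2, either $Z$ exists in $(0,\infty)$, or $M_t<t^\lambda$ for all $t\ge t_0$, and then $Z=0$. In the first case $R_t+D_t=O(t)$, and Lemma~\ref{lem:D} gives part (ii).

{\bf Step 4:} proof of part (i). Suppose that $\nu(0<Z\le z)=0$ for some $z>0$. For an optimal plan with $Z>z$, let $t$ be the first age in $[t_0,\infty)$ with $M_t\ge t^\lambda$. If $t>t_0$, then $M_t=t^\lambda$, and \eqref{escape} gives $z<t^\lambda e^{1-bt}$. Hence $t$ is bounded by a constant $t_1$, and
\begin{equation}\label{unif}
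M_u\ge e^{b(u-t_1)-1}\qquad\text{for }u\ge t_1,\ \text{uniformly on }\{Z>z\}.
\end{equation}
If this set had full mass, $\rho$ would grow exponentially, against Lemma~\ref{lem:cap}. So the set $\mathcal N$ of optimal plans with $Z=0$ is not empty.

We show that $\mathcal N$ has an element with highest mortality. Choose $h^i\in\mathcal N$ such that $M^i_1$ increases to the supremum of $M_1$ over $\mathcal N$. By Lemma~\ref{lem:order}, $p^i_0\le p^1_0$ and $T^i\le T^1$. By Lemma~\ref{lem:compact}, a subsequence converges to a plan $h^\circ$, and
\[
A(h^\circ)\ge\lim_i\int_0^tF^i\ge A^*-T^1_t\qquad\text{for all }t .
\]
Thus $h^\circ$ is optimal. Since $M^\circ_t\le t^\lambda$ for $t\ge t_0$, it belongs to $\mathcal N$. By Lemma~\ref{lem:order}, $M^\circ\ge M$ for all plans in $\mathcal N$.

Consequently $\rho\le M^\circ+\eps$, where
\[
\eps_t:=\frac{\E[Y_tM_t1_{\{Z>z\}}]}{\E[Y_t]} .
\]
The numerator decays doubly exponentially, by \eqref{unif} and $Y\le e^{R-\Lambda}$. The denominator is at least $e^{-C(1+t)}$, by Lemma~\ref{lem:R}. So $\eps$ is integrable, and Lemma~\ref{lem:bounds}(iii) yields $\limsup p^\circ\le a$. By \eqref{strong}, $M^\circ$ then grows exponentially, which contradicts $M^\circ_t\le t^\lambda$.
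\end{proof}

\section{Existence}\label{sec:exist}

We first construct equilibria with a closing age, and then let this age tend to infinity.

\begin{proposition}\label{prop:closed}
For every closing age $n$, an equilibrium exists.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of schedules with $0\le\rho_t\le me^{\beta t}$ on $[0,n]$ and $\rho=0$ afterwards. In the weak topology of $L^2[0,n]$, it is convex, compact, and metrizable. With $C_n:=\exp(kme^{\beta n}/\beta)$, all $\rho\in\mathcal R$ and all plans satisfy
\begin{equation}\label{dom}
F_s/F_t\le C_n\,e^{-\bar c(s-t)-a(\Lambda_s-\Lambda_t)},\qquad s\ge t .
\end{equation}
Since $ye^{-y}\le1$, it follows from \eqref{pdef} that any plan with $c\le K+aM$ has
\[
p_t\le P(t):=C_n(K+ame^{\beta t})/\bar c .
\]

{\bf Step 1:} each $\rho\in\mathcal R$ has an optimal plan. Fix $\bar h\in L^{1,+}_{\rm loc}$ with $\bar h\ge\eta(P)$, and maximize $A$ over plans $h\le\bar h$. A maximizing sequence has a subsequence along which $h^i$ and $g(h^i)$ converge weakly in $L^1_{\rm loc}$, to limits $h$ and $w$. By concavity of $g$ and Mazur's lemma, $w\le g(h)$. Thus $\lim F^i\le F$ pointwise, and $h$ is a maximizer by \eqref{dom} and dominated convergence.

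The proof of Lemma~\ref{lem:foc} applies to this maximizer, with \eqref{var} holding for $\tilde h\le\bar h$. It gives $c\le K+aM$ and $h=\min\{\eta(p),\bar h\}\le\eta(P)$. The maximum therefore does not depend on $\bar h$. Every plan lies below some such $\bar h$, so this maximum is $A^*$.

{\bf Step 2:} the fixed point. All optimal plans for schedules in $\mathcal R$ lie in the compact set $\mathcal K:=\mathcal K_{P(0)}$. By \eqref{dom}, for each $t$ the functions $M_t$, $T_t$, and $W_t:=e^{-\Lambda_t-H_t}T_t$ are positive and jointly continuous on $\mathcal R\times\mathcal K$. Let $\mathcal P$ be the set of probabilities on $\mathcal K$, with the weak topology. Assign to $(\rho,\nu)\in\mathcal R\times\mathcal P$ the set of pairs $(\rho',\nu')$ such that
\[
\rho'_t=\frac{\E[W_tM_t]}{\E[W_t]}\,1_{\{t\le n\}},\qquad \int A\,d\nu'=\max_{\mathcal K}A ,
\]
where $W$ and $A$ are computed under $\rho$, and $\E$ under $\nu$.

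This correspondence has nonempty convex values and a closed graph. On a nonempty compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point \citep{Glicksberg}. Across optimal plans, $W_t$ is proportional to $e^{-\Lambda_t}X_t$. The fixed point is thus an equilibrium.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $(\rho^n,\nu^n)$ be equilibria for closing ages $n\to\infty$. Along a subsequence, $\nu^n$ converges weakly on $C(\R_+)$ to a probability $\nu$ that is part of an equilibrium without a closing age.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:budget} and Markov's inequality, $\nu^n(\mathcal K_P)\ge1-C/P$, with $C$ independent of $n$. So $(\nu^n)$ is tight, by Lemma~\ref{lem:compact}. Also $0\le\rho^n_t\le me^{\beta t}$. Pass to a subsequence along which $\nu^n\to\nu$, $\rho^n\to\rho$ weakly in $L^2_{\rm loc}$, and the optimal values $A^*_n$ converge to some $\alpha\in(0,1/\bar c]$. Then $R^n\to R$ locally uniformly. By Fatou's lemma, every plan has value at most $\alpha$ under $\rho$.

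By Skorokhod's theorem, there are random plans $h^n$ and $h$, with laws $\nu^n$ and $\nu$, such that $h^n\to h$ locally uniformly, almost surely. Then $F^n\to F$, boundedly on bounded intervals. By Lemma~\ref{lem:budget},
\[
\E\int_0^tF=\lim_n\E\int_0^tF^n\ge\alpha-e^{-\gamma\bar ct}/\bar c .
\]
Letting $t\to\infty$ gives $\E[A(h)]\ge\alpha$. Hence $A(h)=\alpha$ almost surely, and $\nu$ is carried by optimal plans.

It follows that $T^n_t=A^*_n-\int_0^tF^n\to T_t>0$, boundedly. For each $t$, therefore,
\[
\frac{\E[W^n_tM^n_t]}{\E[W^n_t]}\to\frac{\E[W_tM_t]}{\E[W_t]} .
\]
The left side equals $\rho^n_t$ for almost every $t\le n$. By bounded convergence, the right side is the weak limit $\rho$. Thus \eqref{zero} holds.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exist} and~\ref{thm:close}]
Existence follows from Propositions~\ref{prop:closed} and~\ref{prop:limit}, and the ordering from Lemma~\ref{lem:order}. Suppose that equilibria with at most $j$ classes exist for arbitrarily large closing ages. A weak limit of probabilities carried by $j$ points is carried by at most $j$ points. By Proposition~\ref{prop:limit}, there is then an equilibrium with at most $j$ classes and no closing age. For $j=1$ under \eqref{GH}, this contradicts Theorem~\ref{thm:sym}. For any $j$ under the hypotheses of Theorem~\ref{thm:ind}, it contradicts part (i) of that theorem.
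\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abel(1986)]{Abel} Abel, A.~B. (1986). Capital accumulation and uncertain lifetimes with adverse selection. \emph{Econometrica} 54, 1079--1097.

\bibitem[Arnott and Stiglitz(1988)]{AS} Arnott, R. and Stiglitz, J.~E. (1988). The basic analytics of moral hazard. \emph{Scandinavian Journal of Economics} 90, 383--413.

\bibitem[Aurand and Huang(2021)]{AH} Aurand, J. and Huang, Y.-J. (2021). Mortality and healthcare: a stochastic control analysis under Epstein--Zin preferences. \emph{SIAM Journal on Control and Optimization} 59. arXiv:2003.01783.

\bibitem[Barbi et~al.(2018)]{Barbi} Barbi, E., Lagona, F., Marsili, M., Vaupel, J.~W. and Wachter, K.~W. (2018). The plateau of human mortality: demography of longevity pioneers. \emph{Science} 360, 1459--1461.

\bibitem[Chetty et~al.(2016)]{Chetty} Chetty, R. et al. (2016). The association between income and life expectancy in the United States, 2001--2014. \emph{JAMA} 315, 1750--1766.

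\bibitem[Davies and Kuhn(1992)]{DK} Davies, J.~B. and Kuhn, P. (1992). Social security, longevity, and moral hazard. \emph{Journal of Public Economics} 49, 91--106.

\bibitem[Ferrari and Zhu(2022)]{FZ} Ferrari, G. and Zhu, S. (2022). On a Merton problem with irreversible healthcare investment. arXiv:2212.05317.

\bibitem[Finkelstein and Poterba(2004)]{FP} Finkelstein, A. and Poterba, J. (2004). Adverse selection in insurance markets: policyholder evidence from the U.K. annuity market. \emph{Journal of Political Economy} 112, 183--208.

\bibitem[Glicksberg(1952)]{Glicksberg} Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

\bibitem[Gompertz(1825)]{Gompertz} Gompertz, B. (1825). On the nature of the function expressive of the law of human mortality. \emph{Philosophical Transactions of the Royal Society} 115, 513--583.

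\bibitem[Guasoni and Huang(2019)]{GH} Guasoni, P. and Huang, Y.-J. (2019). Consumption, investment and healthcare with aging. \emph{Finance and Stochastics} 23, 313--358. Numbering refers to arXiv:1901.00424.

\bibitem[Heijdra and Reijnders(2009)]{HR} Heijdra, B.~J. and Reijnders, L.~S.~M. (2009). Economic growth and longevity risk with adverse selection. CESifo Working Paper 2898.

\bibitem[Helpman and Laffont(1975)]{HL} Helpman, E. and Laffont, J.-J. (1975). On moral hazard in general equilibrium theory. \emph{Journal of Economic Theory} 10, 8--23.

\bibitem[LaSalle(1960)]{LaSalle} LaSalle, J.~P. (1960). Some extensions of Liapunov's second method. \emph{IRE Transactions on Circuit Theory} 7, 520--527.

\bibitem[Mas-Colell(1984)]{MC} Mas-Colell, A. (1984). On a theorem of Schmeidler. \emph{Journal of Mathematical Economics} 13, 201--206.

\bibitem[Matsuyama(2002)]{Matsuyama} Matsuyama, K. (2002). Explaining diversity: symmetry-breaking in complementarity games. \emph{American Economic Review} 92(2), 241--246.

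\bibitem[Pauly(1974)]{Pauly} Pauly, M.~V. (1974). Overinsurance and public provision of insurance: the roles of moral hazard and adverse selection. \emph{Quarterly Journal of Economics} 88, 44--62.

\bibitem[Philipson and Becker(1998)]{PB} Philipson, T.~J. and Becker, G.~S. (1998). Old-age longevity and mortality-contingent claims. \emph{Journal of Political Economy} 106, 551--573.

\bibitem[Platoni(2004)]{Platoni} Platoni, S. (2004). Adverse selection and moral hazard in the annuity markets. Working paper, Universit\`a Cattolica del Sacro Cuore.

\bibitem[Stamos(2008)]{Stamos} Stamos, M.~Z. (2008). Optimal consumption and portfolio choice for pooled annuity funds. \emph{Insurance: Mathematics and Economics} 43, 56--68.

\bibitem[Vaupel et~al.(1979)]{VMS} Vaupel, J.~W., Manton, K.~G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16, 439--454.

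\bibitem[Yaari(1965)]{Yaari} Yaari, M.~E. (1965). Uncertain lifetime, life insurance, and the theory of the consumer. \emph{Review of Economic Studies} 32, 137--150.

\end{thebibliography}

\end{document}
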